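# Cryptographic Hardness of Learning Two-way Automata with Few Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

One-way finite automata are learnable with membership queries. Kharitonov showed that, if factoring is hard, two-way automata are not even weakly learnable with membership queries on any distribution of super-logarithmic Rényi entropy. We determine how much two-way motion such a result requires.

Assuming a polynomial-stretch pseudorandom generator in $NC^0$, we prove that automata with $n^2$ states and $k(n)$ sweeps are weakly predictable in polynomial time on a distribution $D$ if and only if $\min\{k(n),\mathrm{Re}(D)/\log n\}$ is bounded. Here $\mathrm{Re}$ denotes Rényi entropy. Under the same assumption, the threshold for the total number of left moves on the uniform distribution is $\log n$.

For fixed $k$, automata with $s$ states are learnable in time $s^{O(k)}\mathrm{poly}(n)$. If factoring is hard and $s$ is a large enough polynomial in $n$, we show that polynomial-time learners need $s^{k-\delta}$ membership queries on an explicit distribution, for any fixed $\delta>0$. Under a quantitative assumption on random local functions, for large fixed $k$ they need $n^{2^{\Omega(\sqrt{\log k})}}$ labeled points on every distribution of super-logarithmic entropy.

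## 1 Introduction

Membership queries change what can be learned about finite automata. From random examples alone, one-way deterministic automata are cryptographically hard to predict [16, 19]. Daniely and Vardi [10] proved this for the uniform distribution, assuming local pseudorandom generators. With membership queries, Angluin's algorithm [1] learns these automata on every distribution.

Hardness returns when the head may move in both directions. Angluin and Kharitonov [3] proved this in the distribution-free model, along with a similar result for intersections of polynomially many one-way automata. Kharitonov [17, Section 6] extended the hardness of two-way automata to every *non-trivial* distribution, meaning one of Rényi entropy $\omega(\log n)$. More recently, Attias, Reyzin, Srebro, and Vardi [7] proved hardness with queries on the uniform distribution for regular expressions with intersection or complement.

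Kharitonov's entropy condition is optimal, but his automata are far from one-way. They evaluate a formula for a cryptographic function, and the number of times they turn around is polynomial in the key length. Shortening the key reduces this number to $n^\epsilon$, or to a power of $\log n$ if factoring is sub-exponentially hard. We know of no earlier hardness result with queries below that range.

This paper locates the boundary between Angluin's theorem and Kharitonov's. First, assuming a polynomial-stretch generator in $NC^0$, we show that *any* unbounded number of sweeps, even $\log^* n$, gives hardness on every non-trivial distribution. Automata with a bounded number of sweeps are learnable by the algorithm for multiplicity automata [9]. This yields a characterization of all pairs of sweep bound and distribution for which weak prediction is possible (Theorem 4). Under the same assumption, $\omega(\log n)$ left moves in the whole computation suffice for hardness on the uniform distribution, and this too is optimal (Theorem 3). We also determine the number of sweeps needed to compute pseudorandom functions (Theorem 5).

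Second, we ask how the exponent of learning grows with a fixed number $k$ of sweeps. The upper bound is $O(k)$. Under a quantitative assumption on random local functions, we prove a lower bound of $2^{\Omega(\sqrt{\log k})}$ on every non-trivial distribution (Theorem 6). On one explicit distribution, the hardness of factoring gives the lower bound $k-\delta$, which is tight up to a constant factor (Theorem 7).

The main obstacle is memory. To defeat a learner running in time $n^a$, the target must behave randomly on more than $a\log n$ bits of information about its input. Yet the automaton holds only $2\log n$ bits, and it can make only a few sweeps. We therefore arrange the cryptographic computation so that it can be carried out by following short pointers, without ever holding a key or the whole argument in memory.

Several ingredients are known. We use the tree of Goldreich, Goldwasser, and Micali [12], the synthesizer tree of Naor and Reingold [18], and the standard fact that local generators stay local under boundedly many compositions. Applebaum and Raykov [6] built pseudorandom functions from Goldreich's local function in other models of computation. Hashing the examples and choosing the hard concepts after the learner's exponent are both ideas from [17]. Repeating the input to help a one-way automaton is due to Pitt and Warmuth [19]. Our contributions are the evaluation of these trees with few reads and little memory, a fingerprinting reduction that costs $k$ sweeps, and the resulting thresholds.

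Logarithms are to base two. All size and sweep bounds are at most polynomial in the example length $n$. Cryptographic assumptions are against non-uniform adversaries and are made for all sufficiently large lengths. For $N=2^w$ we identify $[N]=\{0,\dots,N-1\}$ with $\mathbb F_2^w$ and call its elements *words*.

## 2 The Learning Model

### 2.1 Automata with few sweeps

A two-way deterministic automaton receives a binary string between two end markers and starts on the left marker. At each step it reads a symbol and either halts with a verdict, or changes state and moves one cell. It never moves past a marker. A *sweep* is a maximal sequence of moves in one direction.

Let $\mathcal A(s,k)$ be the class of languages of automata with at most $s\ge2$ states that halt within $k$ sweeps on every input. The class $\mathcal A(s,k,\ell)$ is defined in the same way, with the further limit of $\ell$ left moves in total. We identify a language with its characteristic function.

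### 2.2 Prediction with queries

We use the model of [3, 17]. Let $D=(D_n)$, where $D_n$ is a distribution on $\{0,1\}^n$. A predictor is given $n$ and the parameters of the class. It may draw labeled examples from $D_n$ and ask for the labels of strings of its choice. We call both kinds of answers *labeled points*. It then receives a fresh challenge from $D_n$ and guesses its label without further queries.

A class is *weakly predictable on $D$* if there are a polynomial-time predictor and a constant $a$ such that, for all large $n$ and every target in the class, the guess is correct with probability at least $1/2+n^{-a}$.

The Rényi entropy of $D_n$ is
$$\mathrm{Re}(D_n)=-\log\sum_xD_n(x)^2 .$$
We call $D$ *non-trivial* if $\mathrm{Re}(D_n)/\log n\to\infty$. A predictor that remembers one example, and tosses a coin unless the challenge equals it, succeeds on any target with probability
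$$\tfrac12+2^{-\mathrm{Re}(D_n)-1}. \tag{1}$$
This is Theorem 5 of [17].

### 2.3 Upper bounds

The *Hankel matrix* of $f:\{0,1\}^*\to\mathbb F_2$ has rows and columns indexed by strings, with entry $f(uv)$ at $(u,v)$.

**Theorem 1 (Beimel, Bergadano, Bshouty, Kushilevitz, and Varricchio [9])** *A function whose Hankel matrix has rank $r$ over $\mathbb F_2$ is exactly learnable with membership and equivalence queries. The time is polynomial in $r$ and the length of the longest counterexample, and the hypotheses can be evaluated in polynomial time.*

The next lemma is a routine use of crossing sequences [13].

**Lemma 1** *Languages in $\mathcal A(s,k)$ have Hankel rank at most $2s^k$. Languages in $\mathcal A(s,k,\ell)$ also have Hankel rank $O(s2^\ell)$.*

**Proof:** On input $uv$, list the states in which the head crosses the boundary between $u$ and $v$. Each sweep crosses at most once, so there are at most $\sum_{j\le k}s^j\le2s^k$ possible lists.

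A proposed list $q$ can be checked on each side separately. Run the automaton on that side, compare each exit state with the appropriate entry of $q$, and resume from the next entry. Let $\alpha_q(u)=1$ if the left run matches the whole list and, when $|q|$ is even, ends by accepting. Let $\beta_q(v)=1$ if the right run matches the whole list and, when $|q|$ is odd, ends by accepting. Otherwise these values are zero.

Two matching runs join to form the unique computation on $uv$. Hence $f(uv)=\sum_q\alpha_q(u)\beta_q(v)$, with at most one non-zero term. This proves the first bound.

With at most $\ell$ left moves, the head is never more than $\ell$ cells behind the rightmost cell it has visited. A one-way automaton can simulate it by storing the last $\ell$ tape symbols and the state in which the next cell is first entered. This takes $O(s2^\ell)$ states, and the number of states of a one-way automaton bounds its Hankel rank. ∎

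Replacing equivalence queries by random examples [2] gives the following.

**Theorem 2** *On every distribution, $\mathcal A(s,k)$ is predictable with error $\epsilon$ in time $\mathrm{poly}(s^k,n,1/\epsilon)$. The class $\mathcal A(s,k,\ell)$ is also predictable in time $\mathrm{poly}(s,2^\ell,n,1/\epsilon)$.*

## 3 Local Generators

### 3.1 Background

A generator has *locality* $d$ if each output bit depends on at most $d$ seed bits.

**Assumption L** *For some constants $d$ and $\tau>0$, there are generators of locality $d$ from $N$ bits to at least $N^{1+\tau}$ bits whose output no polynomial-size circuit distinguishes from uniform with non-negligible advantage.*

This is the usual assumption of a polynomial-stretch generator in $NC^0$; see [4, 14, 15]. It does not refer to any particular graph or predicate. After composing such generators a constant number of times and truncating, we may assume that the output length is $N^2$. From now on $d$ denotes the locality of this generator.

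Fix a constant $c$. A family of distributions on functions $F:[N]^c\to\{0,1\}$ has *pseudorandom tables* if circuits of any fixed polynomial size in $N$ distinguish the truth table of $F$ from a uniform string with advantage $o(1)$. We use the same term for functions with other domains and output lengths, provided the table has size polynomial in $N$.

A *word program* is a branching program in which each internal node reads one of the words $y_1,\dots,y_c$ and has $N$ outgoing edges, one for each value. Its *size* is its number of nodes, and its *length* is the largest number of reads on a path. A procedure that reads words and keeps $b$ bits of memory gives a word program of size $O(2^b)$. Fixed tables consulted by the procedure are built into the edges and need no further nodes.

### 3.2 Random Access with Little Memory

In the following lemma the domain has size $N^c$, while the exponent of the program size does not depend on $c$.

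**Lemma 2** *Under Assumption L, for every $c$ there is a distribution on functions $F:[N]^c\to\{0,1\}$ with pseudorandom tables, each computed by a word program of size $O_c(N)$ and length $cd^c$. The program reads $y_1,\dots,y_c$ in order, $d^c$ times.*

**Proof:** Split the output of the generator into $N$ blocks $G_y(z)$ of $N$ bits each, for $y\in[N]$. Locality means that there are predicates $P_{y,p}$ and addresses $\Gamma_j(y,p)$ with
$$G_y(z)[p]=P_{y,p}\big(z[\Gamma_1(y,p)],\dots,z[\Gamma_d(y,p)]\big). \tag{2}$$
Choose $z\in\{0,1\}^N$ uniformly and put
$$F(y_1,\dots,y_c)=G_{y_1}(G_{y_2}(\cdots G_{y_c}(z)\cdots))[0].$$

The table of $F$ is generated by a tree with at most $cN^{c-1}$ calls to $G$. Replace the outputs of these calls by uniform strings one at a time, starting from the root. Each replaced call then has an independent uniform seed, so each replacement changes the acceptance probability of a polynomial-size circuit negligibly. Thus the table is pseudorandom.

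To evaluate $F$, expand (2) into a $d$-ary formula of depth $c$. For a leaf $(j_1,\dots,j_c)$, define
$$p_0=0,\qquad p_i=\Gamma_{j_i}(y_i,p_{i-1}).$$
The gates on the path to this leaf are $P_{y_i,p_{i-1}}$, and the value of the leaf is $z[p_c]$. One reading of $y_1,\dots,y_c$ finds all of these while keeping only the current pointer $p_i$.

The program does this for each of the $d^c$ leaves and records the predicates and leaf values. It then evaluates the formula. Apart from the pointer, its memory ranges over a set whose size depends only on $c$ and $d$. ∎

## 4 Main Hardness Results

We first turn pseudorandom tables into unpredictable concepts. For a linear map $H:\mathbb F_2^n\to[N]^c$, let $F\circ H$ be the language of those $x\in\{0,1\}^n$ with $F(Hx)=1$. It contains no strings of other lengths.

The argument follows [17]. We add a second-moment step, because the tables in Section 5 are only known to be pseudorandom with advantage $o(1)$.

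**Lemma 3** *Let $F:[N]^c\to\{0,1\}$ have pseudorandom tables, where $c$ is fixed, $N=2^w$, and $w=\Theta(\log n)$. Let $A$ be a polynomial-time predictor using at most $T\ge1$ labeled points. For all large $n$ and every $D_n$ with $\mathrm{Re}(D_n)\ge cw$, there are a linear map $H$ and an $F$ in the support such that $A$ predicts $F\circ H$ on $D_n$ with probability less than*
$$\tfrac12+4\,(T/N^c)^{1/4}.$$
*If $D_n$ is uniform, $H$ can be taken to be the projection on the first $cw$ bits.*

**Proof:** A random linear map sends two distinct strings to the same value with probability $N^{-c}$. We can therefore fix $H$ so that the collision probability of $H(D_n)$ is at most $2^{-\mathrm{Re}(D_n)}+N^{-c}\le2N^{-c}$. For uniform $D_n$ the projection has this property. By Cauchy–Schwarz, every $V\subseteq[N]^c$ satisfies
$$\Pr_{X\sim D_n}[HX\in V]\le\sqrt{2|V|/N^c}. \tag{3}$$

Enforce the time and query bounds of $A$ on all targets, making it guess if it would exceed them. For any table $R$, let $(1+\beta(R))/2$ be its success probability on $R\circ H$. Put $\theta=(6T/N^c)^{1/4}$.

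Let $R$ be uniform, and run $A$ twice independently on $R\circ H$. Let $Z_i=1$ if run $i$ guesses correctly and $Z_i=-1$ otherwise. Then $\mathbb E[\beta(R)^2]=\mathbb E[Z_1Z_2]$.

Sample the entries of $R$ only when they are needed. After the first run has been scored and the second has finished its queries, at most $2T+1$ entries have been sampled. If the second challenge hashes to a different entry, its label is a fresh fair bit, and $Z_1Z_2$ has conditional mean zero. By (3),
$$\mathbb E[\beta(R)^2]\le\sqrt{2(2T+1)/N^c}\le\theta^2 .$$
Hence $\Pr[\beta(R)>2\theta]\le1/4$.

Suppose that $\beta(F)\ge4\theta$ for every $F$ in the support. Given a table, use $O(1+\theta^{-2})$ runs of $A$ to estimate $\beta$ with error less than $\theta$, with probability at least $0.9$. Accept if the estimate is at least $3\theta$. This test accepts $F$ with probability at least $0.9$, and a uniform table with probability at most $0.35$.

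By averaging, we can fix the coins of the test and its samples from $D_n$ without reducing this gap. The result is a circuit whose size is bounded by a polynomial in $N$ that does not depend on $D_n$. For large $n$ this contradicts pseudorandomness. So for some $F$ the success probability is less than $1/2+2\theta$, and $2\cdot6^{1/4}<4$. ∎

### 4.1 The Uniform Distribution

On the uniform distribution the automaton only has to reread a short prefix.

**Theorem 3** *Under Assumption L, $\mathcal A(n^2,k(n),\ell(n))$ is weakly predictable on the uniform distribution if and only if $\min\{k(n),\ell(n)/\log n\}$ is bounded.*

**Proof:** If the minimum is bounded, then for each $n$ one of the two bounds of Theorem 2 is a fixed polynomial.

Suppose that it is unbounded, and that $A$ runs in time $n^a$ with success probability at least $1/2+n^{-a}$, for an integer $a$. Take $w=\lfloor(\log n)/3\rfloor$ and $c=18a$, so that $N^c=\Omega(n^{6a})$. By Lemmas 2 and 3, for every large $n$ there is a target $F\circ H$, with $H$ the projection, on which $A$ succeeds with probability at most
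$$\tfrac12+O(n^{-5a/4})<\tfrac12+n^{-a}. \tag{4}$$

An automaton computes this target as follows. It scans the first $cw$ bits, collecting one word at a time and feeding it to the word program, and then returns to the left marker. It does this $d^c$ times, rejecting if the input ends early. A final sweep checks that the length is $n$.

This uses $O_c(N^2+n)$ states, at most $2d^c+1$ sweeps, and at most $d^c(cw+1)=O_c(\log n)$ left moves. For infinitely many $n$ the target therefore belongs to the class, which contradicts (4). ∎

### 4.2 Other Distributions

For a general distribution the entropy may lie anywhere in the string, so we must hash. The hash value is too long to store, but each of its words can be recomputed in one sweep.

**Lemma 4** *If $F$ has a word program of size $S$ and length $k\ge1$, and $H$ is linear, then $F\circ H\in\mathcal A(2SN(n+2),k)$.*

**Proof:** Word $i$ of $Hx$ is $\sum_{t\le n}x_th_{i,t}$ for fixed vectors $h_{i,t}\in\mathbb F_2^w$. The automaton stores a node of the program, its direction, its position, and a partial sum. A sweep in either direction computes the word requested by the current node. At the end marker the automaton follows the corresponding edge, and then halts or turns around. The first sweep also checks the input length. ∎

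**Theorem 4** *Under Assumption L, for every function $k(n)$ and every distribution $D$, the class $\mathcal A(n^2,k(n))$ is weakly predictable on $D$ if and only if*
$$\min\Big\{k(n),\ \frac{\mathrm{Re}(D_n)}{\log n}\Big\}=O(1).$$

**Proof:** Suppose the minimum is at most $B$. When $k(n)\le B$, use Theorem 2. Otherwise $\mathrm{Re}(D_n)\le B\log n$, and (1) applies.

Suppose the minimum is unbounded. Given a proposed predictor, choose $a,w,c$ as in the proof of Theorem 3. For infinitely many $n$ we have both $k(n)\ge cd^c$ and $\mathrm{Re}(D_n)\ge cw$. For all large such $n$, Lemmas 2 and 3 give a target satisfying (4). By Lemma 4 it is computed with $cd^c$ sweeps and $O_c(nN^2)=O_c(n^{5/3})$ states, so it belongs to the class. ∎

Letting $c$ grow slowly gives a single family secure against all polynomial-size adversaries.

**Theorem 5** *Under Assumption L, there is a pseudorandom function family on $\{0,1\}^n$ whose members lie in $\mathcal A(n^2,k(n))$ if and only if $k(n)\to\infty$. The key may be sampled non-uniformly.*

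**Proof:** Suppose $k(n)\to\infty$, and keep $w=\lfloor(\log n)/3\rfloor$. Let $c=c(n)\to\infty$ so slowly that $cd^c\le k(n)$ and the programs of Lemma 2 have size at most $n^{1/4}N$. Choose $z$ and $H$ uniformly. By Lemma 4, $F\circ H$ needs $O(n^{23/12})$ states.

Consider a polynomial-size distinguisher making $T$ queries. Apply the hybrid argument of [12] only to the at most $cT$ tree nodes that its queries visit. This replaces $F$ by a uniform function $R$ at negligible cost. Next, $R\circ H$ can be coupled with a uniform function on $\{0,1\}^n$ until two distinct queries collide under $H$. Queries to the latter function are independent of $H$. So a collision has probability at most $T^2N^{-c}$, which is negligible.

Conversely, suppose $k(n)\le B$ for infinitely many $n$, and put $r=2n^{2B}$. Query all concatenations of $2r$ distinct prefixes of length $\lfloor n/2\rfloor$ with $2r$ distinct suffixes of length $\lceil n/2\rceil$. For those $n$, Lemma 1 shows that the resulting matrix has rank at most $r$. For a uniform function this happens with probability at most $2^{2r-r^2}$. ∎

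## 5 The Exponent for a Fixed Number of Sweeps

Lemma 2 uses exponentially many reads in $c$, so for fixed $k$ it gives an exponent of only $\Omega(\log k)$. We improve this in two ways.

### 5.1 A Stronger Assumption

Let $P$ be a predicate on $d$ bits, and let $\Gamma$ be a list of tuples in $[N]^d$. Goldreich's function [11], in its $d$-partite form, takes tables $z_1,\dots,z_d\in\{0,1\}^N$. It outputs $P(z_1[p_1],\dots,z_d[p_d])$ for each $(p_1,\dots,p_d)$ in $\Gamma$. Call this function $G_{\Gamma,P}$.

**Assumption R** *There is a constant $b$ such that for every integer $a\ge2$ some predicate $P$ on $d\le a^b$ bits has the following property. For every constant $t$, with probability $1-o(1)$ over a uniform list $\Gamma$ of $N^a$ tuples, no circuit of size $N^t$ distinguishes the output of $G_{\Gamma,P}$ from uniform with advantage $N^{-t}$.*

For XOR-MAJ predicates, pseudorandomness is conjectured already with $d=O(a)$; see [5]. The assumption concerns only random lists and makes no claim about arbitrary expanders.

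The next construction doubles the number of input words at each level. Half of the input selects addresses, and the other half selects the tables in which they are looked up. Only one address per level is held at a time.

**Lemma 5** *Under Assumption R, for every $h\ge1$ there is a constant $d$ such that the following holds for $N=2^w$ with $w$ a multiple of $d$. There is a distribution on functions $[N]^{2^h}\to\{0,1\}$ with pseudorandom tables, each computed by a word program of size $O_h(N^{2h})$ and length at most $2^{(2b+1)h^2}$.*

**Proof:** Take $P$ and $d\le2^{bh}$ from the assumption with $a=2^h$. The same predicate is secure for shorter lists. Put $v=w/d$.

*Construction.* For $0\le l\le h$ and a set $U$ of tags of size polynomial in $N$, we define a distribution $\mathcal F_l[U]$ on functions
$$U\times[N]^{2^l}\to\{0,1\}^v .$$
Let $\mathcal F_0[U]$ be uniform. To sample from $\mathcal F_{l+1}[U]$, put $J=\{1,\dots,d\}$ and draw independently
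$$A\sim\mathcal F_l[J\times J],\qquad B\sim\mathcal F_l[U\times J\times[N]].$$
Split the input words into halves $y',y''$. For $j\in J$, let $p_j(y')\in[N]$ be the concatenation of $A((j,1),y'),\dots,A((j,d),y')$. Put
$$F(u,y',y'')=P\Big(B\big((u,1,p_1(y')),y''\big),\dots,B\big((u,d,p_d(y')),y''\big)\Big),$$
where $P$ acts separately on each of the $v$ bit positions. The function in the lemma is the first output bit of $\mathcal F_h[U]$ for a one-element set $U$.

*Pseudorandomness.* We show by induction on $l$ that $\mathcal F_l[U]$ has pseudorandom tables for every polynomial-size $U$. This is clear for $l=0$.

The table of $F$ is computed from the tables of $A$ and $B$ by a polynomial-size circuit. By induction we may replace $A$, and then $B$, by uniform functions, changing the acceptance probability of a distinguisher by $o(1)$.

Now the tuples $(p_1(y'),\dots,p_d(y'))$ form a uniform list $\Gamma$ of length $N^{2^l}$. For each choice of $u$, $y''$, and a bit position, $B$ supplies an independent uniform seed for $G_{\Gamma,P}$. So the table of $F$ consists of $M=|U|N^{2^l}v$ outputs of $G_{\Gamma,P}$ on independent seeds.

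Choose $t$ so that $N^t$ exceeds both $NM$ and the size of the distinguisher. With probability $1-o(1)$, the list $\Gamma$ has the property in Assumption R. For each such $\Gamma$, a hybrid over the $M$ seeds bounds the advantage by $MN^{-t}\le1/N$. The total advantage is $o(1)$.

*Evaluation.* A call at level $0$ reads one word and looks up its answer in a fixed table. A call at a higher level treats $j=1,\dots,d$ in turn. It assembles $p_j$ using $d$ calls to $A$, makes one call to $B$, stores the $v$-bit answer, and erases $p_j$. At the end it applies $P$.

Each of the $h$ active calls above level $0$ holds at most $w$ bits of answers, $w$ bits of an address, and counters of constant size. The counters determine which function is being evaluated and on which input words. Tags need no additional memory, because they consist of counters and addresses held by the calls above. The program therefore has size $O_h(N^{2h})$. Its length is $(d(d+1))^h\le2^{(2b+1)h^2}$. ∎

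### 5.2 Bounds for Arbitrary Distributions

**Theorem 6** *Under Assumption R there is a constant $\gamma>0$ such that the following holds for every sufficiently large fixed $k$, with $E=2^{\gamma\sqrt{\log k}}$. Let $D$ be non-trivial, and let $A$ be a polynomial-time predictor using at most $n^E$ labeled points. For all large $n$, there is a target in $\mathcal A(n^2,k)$ that $A$ predicts on $D_n$ with probability less than $1/2+n^{-E}$.*

*Under Assumption L alone, the same holds with $E=\gamma\log k$.*

**Proof:** By Lemma 3 it suffices to find pseudorandom tables with $N^c=\Omega(n^{6E})$ such that every $F\circ H$ lies in the class. The advantage on some target is then $O(n^{-5E/4})$.

Under Assumption R, apply Lemma 5 with $h=\lfloor\sqrt{\log k/(2b+1)}\rfloor$. Let $w$ be the largest multiple of $d$ that is at most $\log n/(2h+2)$. Lemma 4 gives automata with at most $k$ sweeps and $O_h(nN^{2h+1})=o(n^2)$ states. Here $c=2^h$ and $N^c=\Omega(n^{2^h/(2h+2)})$, so any $E\le2^h/(12h+12)$ will do.

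Under Assumption L, apply Lemma 2 with $c=\lfloor\log k/\log(2d)\rfloor$ and $w=\lfloor(\log n)/3\rfloor$. Then $cd^c\le k$, the automata have $o(n^2)$ states, and any $E\le c/18$ will do. ∎

### 5.3 A Tight Bound from Factoring

On a suitable distribution the exponent is linear in $k$, and no local generator is needed. We use the following form of Kharitonov's result [17, Lemmas 1 and 3]. If factoring Blum integers is hard, there is a polynomial $p$ such that formulas of size $p(m)$ on $m$ variables are not weakly predictable with membership queries on the uniform distribution.

By formula balancing and Barrington's theorem [8], there is an increasing polynomial $t$ such that each of these formulas has a width-5 branching program of exactly $t(m)$ instructions, each reading one fixed variable. Given $n$, let $m$ be largest with $mt(m)\le n$, and put
$$V_n=\{u^{t(m)}0^{\,n-mt(m)}:u\in\{0,1\}^m\}.$$
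This is a linear subspace of $\mathbb F_2^n$. Let $D_n^{\rm rep}$ be uniform on $V_n$.

On strings in $V_n$, a one-way automaton can evaluate the formula by executing one instruction per copy of $u$. A learner could exploit this by querying strings whose copies differ. We use the $k$ sweeps to detect such queries with secret fingerprints.

**Theorem 7** *Assume that factoring Blum integers is hard. Fix $k\ge1$, $\delta>0$, and an integer $q>k/\delta$, and put $s=n^q$. Let $\eta=\eta(n)$ be at least inverse polynomial. Then no polynomial-time predictor for $\mathcal A(s,k)$ on $D^{\rm rep}$ achieves success probability $1/2+\eta$ with at most $\eta s^{k-\delta}$ membership queries, however many random examples it draws.*

**Proof:** Suppose $A$ is such a predictor. Let $\phi$ be a formula of size $p(m)$, and put $n=mt(m)$. Let $g$ be the largest integer with $5k(n+2)2^g\le s$. We may assume $\delta\le k/2$: if $\delta>k/2$ and $q\ge2$ the argument below is unchanged, and if $q=1$ then $\delta>k$, a case treated at the end. Thus $q\ge2$ and $g\ge1$ for large $n$.

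Choose independent uniform linear maps $H_1,\dots,H_k:\mathbb F_2^n\to\mathbb F_2^g$, subject to vanishing on $V_n$. For each fixed $x\notin V_n$ of length $n$,
$$\Pr[H_1x=\dots=H_kx=0]=2^{-gk}. \tag{5}$$

Consider the automaton that computes $H_ix$ in its $i$th sweep and rejects unless the result is zero. In its first sweep it also checks the length and runs the branching program for $\phi$, executing instruction $j$ on the $j$th block of $m$ bits. It accepts if all checks pass and the program accepts. Its state consists of a sweep number, a position, a partial sum, and one of five program states. So it lies in $\mathcal A(s,k)$, and its value on $u^{t(m)}$ is $\phi(u)$.

To predict $\phi$, simulate $A$ as follows. Replace each random example and the challenge by its $t(m)$-fold repetition. Answer a query $u^{t(m)}$ by querying $\phi(u)$, and answer every other query with $0$.

This simulation does not depend on the maps $H_i$. It agrees with a run of $A$ on the automaton above unless some query of length $n$ outside $V_n$ passes all $k$ checks. By (5) and a union bound over the queries of the simulated run, this has probability at most
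$$\eta s^{k-\delta}\Big(\frac{10k(n+2)}s\Big)^k=\eta\cdot O(n^{k-q\delta})=o(\eta).$$
The guarantee of $A$ holds for every choice of the maps. The simulation therefore predicts $\phi$ with probability at least $1/2+\eta/2$ in time polynomial in $m$, contradicting Kharitonov's result.

It remains to treat $q=1$. Then $\eta s^{k-\delta}<1$, so $A$ makes no membership queries and no fingerprints are needed. Choose $t$ at the outset to be ten times the length given by Barrington's theorem, padding the programs with trailing identity instructions. A one-way automaton that halts after the first tenth of the input then computes $\phi(u)$ on $u^{t(m)}$ with at most $n/2+O(1)\le s$ states. The simulation is exact and gives the same contradiction. ∎

Theorems 2 and 7 show that, if factoring is hard, the optimal exponent of $s$ on $D^{\rm rep}$ is $\Theta(k)$. The same therefore holds for distribution-free prediction.

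## 6 Additional Remarks

In Lemma 4 and Theorem 7, every backward sweep can be replaced by another left-to-right pass. The lower bounds of Theorems 4, 6, and 7 thus also apply to non-uniform streaming algorithms with the corresponding numbers of states and passes. The targets of Theorem 7 are intersections of $k$ one-way automata. Under factoring, applying Angluin's algorithm to their product is therefore optimal up to a constant factor in the exponent.

Theorems 6 and 7 are tradeoffs between time and labeled points. There are only $2^{O(s\log s)}$ automata with $s$ states, so $O(s\log s)$ examples suffice for constant error when time is unlimited, whatever the value of $k$.

Two questions remain open. We have not proved an exponent linear in $k$ on the uniform distribution, where our bounds are $2^{\Omega(\sqrt{\log k})}$ under Assumption R and $O(k)$. We also do not know whether Theorem 4 follows from the hardness of factoring alone.
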